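# Sharp Violation Bounds for Dual-Mode Discrete-Time Lossless Convexification with Circular Pointing Cones

Claude

*Autonomous unpublished manuscript*

**Abstract.** A dual-mode control is either off or confined to an annular sector. For planar controls, Luo, Spada and Açıkmeşe proved that an optimal solution of their convex relaxation violates this constraint at no more than $2n_x-2$ time grid points. They obtained no finite bound in higher dimensions. This paper determines the best possible bound for circular pointing cones in every control dimension $2\le n_u\le n_x$. We assume Slater's condition, transversality, controllability along each tangent plane of the cone, and that the eigenvalues of the plant have distinct pairwise sums. For all but countably many sampling periods, every optimal solution then has at most $n_un_x-n_u(n_u-1)/2-1$ violations. We construct minimum-fuel problems in which every solution in the relative interior of the optimal set has exactly this many. Thus $2n_x-2$ is sharp in $\mathbb R^2$, and its sharp counterpart in $\mathbb R^3$ is $3n_x-4$. Examples show that neither the eigenvalue condition nor the exclusion of some sampling periods can be dropped.

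## I. Introduction

Convex programs can be solved reliably and to global optimality, which makes them attractive for onboard guidance. Lossless Convexification (LCvx) brings some non-convex optimal control problems into this class by showing that a convex relaxation has the same solutions. In continuous time it covers lower bounds on thrust [1], pointing constraints [2], and semi-continuous inputs in polytopic cones [3].

Sampling breaks this equivalence, so Discrete-Time LCvx (DT-LCvx) instead counts the grid points at which the relaxed solution is inadmissible. For magnitude constraints, the count is at most $n_x-1$ after a random perturbation of the dynamics [4]. Piecewise linear controls are treated in [5].

Luo, Spada and Açıkmeşe [6] introduced a relaxation for dual-mode control and proved the bound $2n_x-2$ in $\mathbb R^2$. Their proof charges $n_x-1$ violations to each of the two edges of the sector. A circular cone in $\mathbb R^3$ has infinitely many boundary rays, and there they offer the method only as a heuristic [6, Remark 3]. Their experiment suggests that the third dimension has little effect on the count. To our knowledge, the published literature settles neither the sharpness of the planar bound nor its exact analogue in higher dimensions.

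**Contributions:** Call a plant *nonresonant* if its eigenvalues $\lambda_1,\dots,\lambda_{n_x}\in\mathbb C$, listed with multiplicity, have distinct sums $\lambda_j+\lambda_k$, $j\le k$. Under the assumptions of Section II, we prove the following bounds for all optimal solutions and show that each is attained.

| Control dimension | Plant | Sampling period | Sharp bound |
|---|---|---|---|
| $n_u=2$ | nonresonant | all but countably many | $2n_x-2$ |
| $n_u=3$ | nonresonant | all but countably many | $3n_x-4$ |
| $2\le n_u\le n_x$ | nonresonant | all but countably many | $n_un_x-\binom{n_u}{2}-1$ |
| $n_u=n_x$ | real eigenvalues | all | $\binom{n_x+1}{2}-1$ |

The lower bounds hold for an open set of state matrices, each with a suitably chosen input matrix, and for an open set of targets.

The proofs count the sampled points of an orbit that can lie on a quadric of rank at most $n_u$. For rank two and positive eigenvalues, this is the known count of $2n_x-1$ samples for real phase retrieval [7], [8, Theorem 3]. Our upper bound combines two existing ideas: Newton polygons of sums of products of sparse polynomials [9], and the relation between rank and antidiagonals [10], [11]. The lower bound must also respect the signature of the cone, which has only one positive direction. We achieve this by detuning a resonant plant whose adjoint trajectory stays on the boundary of the polar cone.

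**Notation:** We write $n=n_x$, $r=n_u$ and
$$d=rn-\tfrac12 r(r-1).$$
The set $\{a,\dots,b\}$ is $[a,b]_{\mathbb N}$. The all-ones vector is $\mathbf 1$, and $e_j$ is a coordinate vector. The polar of a cone $K$ is $K^\circ=\{p: p^\top u\le0\ \forall u\in K\}$.

## II. Problem formulation

Fix $2\le r\le n$, a unit vector $\xi\in\mathbb R^r$, and constants $0<\gamma<1$ and $0<\rho_{\min}<\rho_{\max}$. The pointing cone is $K=\{u:\xi^\top u\ge\gamma\|u\|\}$. A plant $(A_c,B_c)$ is discretized by zero-order hold with period $h=t_f/N$:
$$A=e^{hA_c},\qquad B=\Gamma B_c,\qquad \Gamma=\int_0^h e^{tA_c}\,dt .$$
The time to go at grid point $i$ is $t_i=(N-i)h$.

**Problem 1 (P1):**
$$\begin{array}{ll}\underset{x,u}{\text{minimize}}& m(x_{N+1})+\sum_{i=1}^N l_i(\max(\|u_i\|,\rho_{\min}))\\ \text{subject to}& x_{i+1}=Ax_i+Bu_i+z_i,\\ & u_i\in K,\quad \|u_i\|\in\{0\}\cup[\rho_{\min},\rho_{\max}],\quad i\in[1,N]_{\mathbb N},\\ & x_1=x_{\rm init},\quad G(x_{N+1})=0.\end{array}$$

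Here $m$ and $l_i$ are convex and $C^1$, each $l_i$ is strictly increasing on $[\rho_{\min},\infty)$, and $G$ is affine or absent. Let
$$V=\{(u,\sigma): u\in K,\ \|u\|\le\sigma,\ \rho_{\min}\le\sigma\le\rho_{\max}\}.$$
The relaxation is Problem 4 of [6], without the restriction $r=2$.

**Problem 2 (P2):**
$$\begin{array}{ll}\underset{x,u,\sigma}{\text{minimize}}& m(x_{N+1})+\sum_{i=1}^N l_i(\sigma_i)\\ \text{subject to}& x_{i+1}=Ax_i+Bu_i+z_i,\quad (u_i,\sigma_i)\in V,\quad i\in[1,N]_{\mathbb N},\\ & x_1=x_{\rm init},\quad G(x_{N+1})=0.\end{array}$$

A solution of P2 has a *violation* at $i$ if $0<\|u_i\|<\rho_{\min}$.

The polar cone is $K^\circ=\{p:-\xi^\top p\ge\sqrt{1-\gamma^2}\,\|p\|\}$. The matrix
$$J=\xi\xi^\top-(1-\gamma^2)I$$
has one positive and $r-1$ negative eigenvalues. The Cauchy–Schwarz inequality and direct computation give three facts.

- **(K1)** $p^\top Jp\ge0$ if and only if $p\in K^\circ\cup(-K^\circ)$. Equality holds exactly on the boundaries of these two cones.
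- **(K2)** If $a,p\in K^\circ$, then $a^\top Jp\ge0$. The inequality is strict if $a\in\operatorname{int}K^\circ$ and $p\ne0$.
- **(K3)** If $0\ne p\in\partial K^\circ$, then $K\cap p^\perp$ is the ray through $-Jp$.

**Assumption 1 (Slater's condition).** The equality constraints of P2 have full row rank, and some feasible point has $(u_i,\sigma_i)\in\operatorname{int}V$ for all $i$.

**Assumption 2 (Transversality).** At each optimal solution, either some $\sigma_i^*\neq\rho_{\min}$, or $x^*_{N+1}$ does not minimize $m$ subject to $G=0$.

**Assumption 3 (Controllability).** For every nonzero $\nu\in\partial K^\circ$, the pair $\{A,BM_\nu\}$ is controllable, where the columns of $M_\nu$ form a basis of $\nu^\perp$.

For $r=2$ these are Assumptions 1–4 of [6]. By the Hautus test, Assumption 3 says that
$$B^\top v\notin\mathbb C\nu\quad\text{for every eigenvector } v \text{ of } A^\top \text{ and every nonzero }\nu\in\partial K^\circ. \tag{1}$$
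For real $v$, this is the single inequality $v^\top BJB^\top v\ne0$.

The first lemma follows the argument of [6, Theorem 2 and Lemma 2].

**Lemma 1.** *Under Assumptions 1 and 2, each optimal solution of P2 has a vector $0\neq\zeta\in\mathbb R^n$ such that*
$$F(t)=p(t)^\top Jp(t),\qquad p(t)=B^\top e^{tA_c^\top}\zeta,$$
*vanishes at $t_i$ whenever there is a violation at $i$.*

*Proof.* Slater's condition provides multipliers for which the solution minimizes the Lagrangian. Let $\mu$ be the terminal multiplier, and set $\zeta=-\nabla m(x^*_{N+1})-\nabla G^\top\mu$. Stationarity in $x$ shows that $(u_i^*,\sigma_i^*)$ minimizes $l_i(\sigma)-p(t_i)^\top u$ over $V$. If $\zeta=0$, then all $\sigma_i^*=\rho_{\min}$ and $x^*_{N+1}$ minimizes $m$ subject to $G=0$, contrary to Assumption 2.

At a violation, $\|u_i^*\|<\sigma_i^*$. Hence $u_i^*$ maximizes $p(t_i)^\top u$ over $K$ locally, and therefore globally. It follows that $p(t_i)\in K^\circ$ and $p(t_i)^\top u_i^*=0$. Since $u_i^*\ne0$, we have $p(t_i)\in\partial K^\circ$. ∎

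We also use a classical consequence of Rolle's theorem [12, Part V].

- **(Z)** A nonzero real solution of a linear constant-coefficient differential equation of order $q$ with real characteristic roots has at most $q-1$ real zeros, counted with multiplicity.

## III. Theoretical guarantee for circular cones

For a nonresonant plant, $F$ is a sum of $n(n+1)/2$ exponentials whose coefficient matrix has rank at most $r$. To exploit the rank, we study the equations
$$\sum_{j,k=1}^n X_{jk}\,e^{ht(\lambda_j+\lambda_k)}=0\qquad\text{for all }t\in\mathcal T, \tag{2}$$
where $\mathcal T\subset\mathbb R$ is finite and $X$ is complex symmetric. We first let $h$ tend to infinity.

**Lemma 2.** *Let the real parts $\mu_1<\dots<\mu_n$ of the $\lambda_j$ have distinct pairwise sums. Suppose (2) has nonzero solutions $X=X(h)$ along a sequence $h\to+\infty$. Then there are a subsequence and a symmetric set $E\subset[1,n]_{\mathbb N}^2$, with at least $|\mathcal T|+1$ cells satisfying $j\le k$, such that*
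$$\det[X_{j_ak_b}]_{a,b=1}^{\ell}=(1+o(1))\prod_{a=1}^\ell X_{j_ak_a}\neq0 \tag{3}$$
*whenever all $(j_a,k_a)\in E$, $j_1<\dots<j_\ell$ and $k_1>\dots>k_\ell$.*

*Proof.* Normalize $\max|X_{jk}|=1$. Pass to a subsequence on which $h^{-1}\log|X_{jk}|\to c_{jk}\in[-\infty,0]$ for all $j,k$. At least one limit is $0$. For an unordered pair $f=\{j,k\}$, put $\beta_f=\mu_j+\mu_k$, and define
$$\phi(t)=\max_f\,(c_f+t\beta_f).$$

At each $t\in\mathcal T$ the maximum is attained at least twice. Otherwise one term of (2) would dominate the others exponentially. The slopes $\beta_f$ are distinct, so $\phi$ has at least $|\mathcal T|$ corners and at least $|\mathcal T|+1$ linear pieces. Let $E$ consist of the pairs $f$, taken in both orders, that are the unique maximizer at some point $s_f$.

For $f\in E$ and $g\ne f$ we have $c_g<c_f-s_f(\beta_g-\beta_f)$. Hence, for small $\delta>0$, the strictly concave function
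$$\psi(\beta)=\min_{f\in E}\left[c_f-s_f(\beta-\beta_f)-\delta(\beta-\beta_f)^2\right]$$
satisfies $c_g\le\psi(\beta_g)$ for all $g$, with equality on $E$.

Strict concavity gives
$$\psi(x+y)+\psi(x'+y')<\psi(x+y')+\psi(x'+y)\qquad(x<x',\ y<y').$$
Undoing an inversion of a permutation $\pi$ therefore strictly increases $\sum_a\psi(\mu_{j_a}+\mu_{k_{\pi(a)}})$. For every $\pi$ other than the identity,
$$\sum_a c_{j_ak_{\pi(a)}}\le\sum_a\psi(\mu_{j_a}+\mu_{k_{\pi(a)}})<\sum_a\psi(\mu_{j_a}+\mu_{k_a})=\sum_a c_{j_ak_a}.$$
The last sum is finite. Thus the identity term of the determinant is eventually nonzero and dominates all other terms. ∎

**Lemma 3.** *Let $A_c$ be nonresonant and $|\mathcal T|=d$. Let $H$ be the set of $h\in\mathbb C$ for which (2) has a nonzero solution of rank at most $r$. Then $H$ has no accumulation point in $\mathbb C$. If the eigenvalues are real, $H\cap(0,\infty)$ is finite.*

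*Proof.* By the main theorem of elimination theory, the projection to $\mathbb C^b$ of a Zariski closed subset of $\mathbb P^a\times\mathbb C^b$ is Zariski closed [13, Ch. 8]. So the $d$-tuples of points in $\mathbb C^n$ that lie on a common quadric of rank at most $r$ form an algebraic set. Consequently $H$ is the common zero set of a family of entire functions. For the first claim, it suffices to show $H\neq\mathbb C$.

Choose a unit complex number $\omega$ such that the numbers $\operatorname{Re}(\omega\lambda_j)$ have distinct pairwise sums. Only finitely many $\omega$ are excluded, and $\omega=1$ works for real eigenvalues. Suppose $\omega h\in H$ along a sequence $h\to+\infty$. Apply Lemma 2 to the numbers $\omega\lambda_j$, ordered by real part.

By (3) and the rank bound, each antidiagonal $j+k=q$ contains at most $r$ cells of $E$. By symmetry, at most $\lceil r/2\rceil$ of them have $j\le k$ if $q$ is even, and at most $\lfloor r/2\rfloor$ if $q$ is odd.

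Compare $E$ with the band $0\le k-j\le r-1$. On each antidiagonal, the band either contains all cells with $j\le k$, or contains exactly the number just stated. Hence the number of cells of $E$ with $j\le k$ is at most
$$n+(n-1)+\dots+(n-r+1)=d.$$
Lemma 2 gives at least $d+1$, a contradiction. Thus $\omega h\notin H$ for all large real $h$, which proves both claims. ∎

**Theorem 1 (Upper bound).** *Consider instances of P2 that satisfy Assumptions 1–3.*

*(a) Let $A_c$ be nonresonant. For each $N$ there is a set $H_N\subset(0,\infty)$, depending only on $A_c$, $n_u$ and $N$, such that for $h\notin H_N$ every optimal solution has at most*
$$d-1=n_un_x-\tfrac12n_u(n_u-1)-1$$
*violations. The set $H_N$ is finite in every bounded interval, and finite if the eigenvalues are real.*

*(b) If $A_c$ has real eigenvalues, resonant or not, then for every $h>0$ every optimal solution has at most $n_x(n_x+1)/2-1$ violations.*

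*Proof.* (a) Write the vector of Lemma 1 as $\zeta=\sum_j\zeta_j$, where $A_c^\top\zeta_j=\lambda_j\zeta_j$. Put $b_j=B^\top\zeta_j$ and $X_{jk}=b_j^\top Jb_k$. Then
$$F(t)=\sum_{j,k}X_{jk}e^{t(\lambda_j+\lambda_k)},\qquad\operatorname{rank}X\le r.$$

Suppose $X=0$. The set $\{b_j\}$ is closed under conjugation, so its span is the complexification of a real subspace on which $J$ vanishes. Since $J$ is negative definite on $\xi^\perp$, that subspace has dimension at most one. Hence all $b_j$ lie in $\mathbb C\nu$ for one nonzero $\nu\in\partial K^\circ$. Some $\zeta_j$ is nonzero and is an eigenvector of $A^\top$, which contradicts (1). Thus $X\ne0$.

Let $H_N$ be the union of the sets $H\cap(0,\infty)$ from Lemma 3 over all $d$-element sets $\mathcal T\subset[0,N-1]_{\mathbb N}$. By Lemma 1, $d$ violations force $h\in H_N$.

(b) The Jordan form gives $e^{tA_c^\top}\zeta=t^\ell e^{\lambda t}(v+o(1))$ as $t\to\infty$, where $v$ is a real eigenvector of $A_c^\top$. By (1), $F\not\equiv0$. Moreover, $F$ is an output of the system $\dot Y=A_cY+YA_c^\top$ on symmetric matrices. This system has order $n(n+1)/2$ and real eigenvalues, so (Z) applies. ∎

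The countable set $\bigcup_NH_N$ serves for all horizons, input matrices, cone angles, costs and boundary data at once.

## IV. Sharpness of the guarantee

We first construct an adjoint trajectory that crosses $\partial K^\circ$ at $d-1$ prescribed times. We then turn it into an optimal control problem. For $\lambda\in\mathbb R^n$, let
$$y(t)=(e^{\lambda_1t},\dots,e^{\lambda_nt})^\top,\qquad D(t)=\operatorname{diag}y(t).$$

**Lemma 4.** *There are $T>0$ and a nonempty open set $\mathcal L\subset\mathbb R^n$ of nonresonant spectra with the following property. For each $\lambda\in\mathcal L$ and $0<\tau_1<\dots<\tau_{d-1}<T$, there is $B_c\in\mathbb R^{n\times r}$ such that $Q=B_cJB_c^\top$ and $p(t)=B_c^\top y(t)$ satisfy:*

*(i) $Q_{jj}\ne0$ for all $j$.*

*(ii) On $[0,T]$, $p(t)\in\partial K^\circ$ exactly at the times $\tau_q$. At each of them, $p$ is nonzero and passes from one side of $\partial K^\circ$ to the other.*

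*(iii) The vectors $D(\tau_q)Qy(\tau_q)$ span $\mathbf 1^\perp$.*

*Proof for $r=2$.* Any $T$ and any nonresonant $\lambda$ will do. Let $w_1,w_2$ be the unit generators of $K$. Then
$$K^\circ=\{p:w_1^\top p\le0,\ w_2^\top p\le0\},\qquad p^\top Jp=(w_1^\top p)(w_2^\top p).$$
Choose nonzero $a_1,a_2\in\mathbb R^n$ such that $a_1^\top y$ vanishes at the first $n-1$ times and $a_2^\top y$ at the last $n-1$. By (Z), these zeros are simple, there are no others, and no entry of $a_1$ or $a_2$ vanishes. Choose signs so that $a_1^\top y$ is negative after its last zero and $a_2^\top y$ is negative before its first.

Define $B_c$ by $B_cw_k=a_k$. Then (ii) holds, and $Q=\frac12(a_1a_2^\top+a_2a_1^\top)$ gives (i). The vectors in (iii) lie in $\mathbf 1^\perp$. The first $n-1$ are nonzero multiples of $\operatorname{diag}(a_1)y(\tau_q)$, which are independent by (Z). ∎

*Proof for $r\ge3$.*

**Step 1: a resonant plant.** Define
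$$\kappa_1=0,\quad\kappa_2=1,\quad \kappa_{j+1}=2\kappa_j\ \ (2\le j<r),\quad \kappa_{j+1}=3\kappa_j\ \ (r\le j<n).$$
For fixed $k$, the sums $\kappa_j+\kappa_k$ with $j\le k$ are distinct and lie in $[\kappa_k,2\kappa_k]$. So the only coincidences among all pairwise sums are
$$2\kappa_j=\kappa_1+\kappa_{j+1},\qquad j\in[2,r-1]_{\mathbb N}. \tag{4}$$

For weights $\omega=(\omega_2,\dots,\omega_{r-1})$, define the symmetric $r\times r$ matrix $R(\omega)$ by
$$v^\top R(\omega)v=\sum_{j=2}^{r-1}\omega_j(v_1v_{j+1}-v_j^2).$$
By (4), this form vanishes identically along $v_j=e^{\kappa_jt}$.

Suppose the weights are positive, and replace the coordinate $v_r$ by $L=\sum_j\omega_jv_{j+1}$. The form becomes $v_1L-\sum_j\omega_jv_j^2$, so $R(\omega)$ has the inertia of $J$. In these coordinates, a linear form $c^\top v$ has coefficients $c_1$, $c_2$ and $c_r/\omega_{r-1}$ on $v_1$, $v_2$ and $L$. Hence
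$$c^\top R(\omega)^{-1}c\le\frac{4c_1c_r}{\omega_{r-1}}-\frac{c_2^2}{\omega_2},\quad\text{with equality if }r=3. \tag{5}$$

**Step 2: detuning.** Let $W$ be a symmetric $r\times r$ matrix with $W_{jj}=0$ for $2\le j\le r-1$. Let $C=(C_{jk})_{j\le r<k}$ be an $r\times(n-r)$ matrix, absent when $r=n$. The vector $\chi=(\omega,W,C)$ has $d$ free entries. Put
$$\lambda=\kappa+\varepsilon\theta,\qquad S=R(\omega)+\varepsilon W,\qquad Q=\begin{bmatrix}S&\varepsilon C\\ \varepsilon C^\top&\varepsilon^2C^\top S^{-1}C\end{bmatrix}. \tag{6}$$
For fixed $\varepsilon\ne0$, $\chi$ is a coordinate system on the symmetric matrices of rank $r$ whose leading $r\times r$ block is invertible.

The function $y(t)^\top Qy(t)$ is analytic in $(\chi,\varepsilon,\theta,t)$ wherever $S$ is invertible, and it vanishes at $\varepsilon=0$. Thus $\Phi(t)=\varepsilon^{-1}y(t)^\top Qy(t)$ is analytic as well. With $\delta_j=\theta_1+\theta_{j+1}-2\theta_j$, its value at $\varepsilon=0$ is
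$$\sum_{j=2}^{r-1}\omega_j\delta_j\,te^{2\kappa_jt}+\sum_{j,k\le r}W_{jk}e^{(\kappa_j+\kappa_k)t}+2\sum_{j\le r<k}C_{jk}e^{(\kappa_j+\kappa_k)t}. \tag{7}$$

Let
$$\Pi(s)=\prod_{j\le r,\ j\le k\le n}(s-\kappa_j-\kappa_k).$$
This polynomial has degree $d$. Its roots (4) are double and its other roots are simple. If all $\delta_j\ne0$, formula (7) is therefore a linear isomorphism from the space of vectors $\chi$ onto the solution space of $\Pi(d/dt)f=0$.

**Step 3: the base point.** Let $f^*$ be the solution with Laplace transform $1/\Pi$. At $t=0$, its derivatives of orders $0,\dots,d-2$ vanish and its derivative of order $d-1$ equals $1$. By partial fractions, the coefficient of $e^{st}$ at a simple root $s$ is $1/\Pi'(s)$. The coefficient of $te^{2\kappa_jt}$ is $2/\Pi''(2\kappa_j)\neq0$.

For any positive weights $\omega^*$, we can solve
$$\omega_j^*\delta_j=2/\Pi''(2\kappa_j),\qquad j\in[2,r-1]_{\mathbb N},$$
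recursively for a vector $\theta^*$. This step is what secures the signature: the signs required by $f^*$ are absorbed by the detuning, while the weights stay positive.

Equating (7) with $f^*$ now determines $W^*$ and $C^*$, independently of $\omega^*$. The entries $W^*_{11}$, $W^*_{rr}$ and $C^*_{jk}=1/(2\Pi'(\kappa_j+\kappa_k))$ belong to simple roots, so they are nonzero.

We choose $\omega^*$ so that $c^\top R(\omega^*)^{-1}c\ne0$ for every column $c$ of $C^*$.

- If $r\ge4$, take $\omega_j^*=1$ for $j\ge3$ and $\omega_2^*>0$ small. Then the right side of (5) is negative for every column.
- If $r=3$, take $\omega_2^*=1$. For column $k$, put
$$g(s)=\frac{s(s-1)(s-2)}{\Pi(\kappa_k+s)},\quad\text{so that}\quad c=\tfrac14\big(g(0),-2g(1),g(2)\big)^\top .$$
Here $1/g$ is a nonconstant real-rooted polynomial with no root in $[0,2]$. On that interval $g$ has constant sign and $\log|g|$ is strictly convex. Thus (5) equals $\frac14(g(0)g(2)-g(1)^2)>0$.

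**Step 4: placing the zeros.** Using divided differences in $t$, define
$$\Psi(\chi;\varepsilon,\theta,\tau)=\big(\Phi[\tau_1],\ \Phi[\tau_1,\tau_2],\ \dots,\ \Phi[\tau_1,\dots,\tau_{d-1}],\ \Phi^{(d-1)}(0)-1\big).$$
This map is smooth, also where nodes coincide, and it vanishes at $(\chi^*;0,\theta^*,0)$. Its derivative $\partial_\chi\Psi$ is invertible there, because a solution of $\Pi(d/dt)f=0$ is determined by its first $d$ Taylor coefficients. The implicit function theorem gives a continuous local solution $\chi(\varepsilon,\theta,\tau)$ of $\Psi=0$.

Let $v=\mathbf 1+e_r$. At the base point, $v^\top Qv=\omega^*_{r-1}$ and $v^\top Qy(0)=\omega^*_{r-1}/2$. By continuity, there are $\varepsilon_0,T>0$ and an open neighborhood $\Theta$ of $\theta^*$ such that the following hold for $0<\varepsilon\le\varepsilon_0$, $\theta\in\Theta$, $\tau\in[0,T]^{d-1}$ and $t\in[0,T]$:

- (a) $\partial_\chi\Psi$ is invertible and $\Phi^{(d-1)}(t)>0$.
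- (b) $S$ has the inertia of $J$. The numbers $\omega_j$, $W_{11}$, $W_{rr}$ and $c^\top S^{-1}c$, for each column $c$ of $C$, are nonzero.
- (c) $v^\top Qv>0$ and $v^\top Qy(t)>0$.
- (d) $\lambda$ is nonresonant, since each coincidence (4) is split by $\varepsilon\delta_j\ne0$.

Fix $\varepsilon=\varepsilon_0$ and set $\mathcal L=\kappa+\varepsilon_0\Theta$.

**Step 5: verification.** By (6), (b) and Sylvester's law of inertia, $Q=B_cJB_c^\top$ for some $B_c$. Property (i) follows from (b).

By (c) and (K1), we may choose the sign of $B_c$ so that $B_c^\top v\in\operatorname{int}K^\circ$. Then (c) and (K2) give $p(t)\notin-K^\circ$ on $[0,T]$. In particular $p(t)\ne0$, and $p(t)$ lies inside, on the boundary of, or outside $K^\circ$ according as $\Phi(t)$ is positive, zero or negative. The function $\Phi$ vanishes at the $d-1$ nodes. By (a) and Rolle's theorem, these zeros are simple and there are no others in $[0,T]$. This proves (ii).

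The vectors in (iii) are orthogonal to $\mathbf 1$ because $\Phi(\tau_q)=0$. Let $\zeta$ be orthogonal to all of them, and put $Z=\operatorname{diag}\zeta$. The curves $e^{sZ}Qe^{sZ}$ and $e^sQ$ consist of symmetric matrices of rank $r$. Their velocities at $s=0$ are $ZQ+QZ$ and $Q$, and both quadratic forms vanish at every $y(\tau_q)$.

In the coordinates $\chi$, both velocities therefore lie in the kernel of the first $d-1$ rows of $\partial_\chi\Psi$. By (a), this kernel is a line, so $ZQ+QZ$ is a multiple of $Q$. Comparing diagonals and using (i) gives $\zeta\in\mathbb R\mathbf 1$. This proves (iii). ∎

Let $\mathcal A$ be the set of real $n\times n$ matrices whose eigenvalues, in some order, form a vector in $\mathcal L$. It is a nonempty open set of nonresonant matrices. The *minimum-fuel instance* of P2 with target $x_f$ has $m=0$, $l_i(\sigma)=\sigma$, $z_i=0$, $x_{\rm init}=0$ and $G(x)=x-x_f$.

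**Theorem 2 (Lower bound).** *For every $A_c\in\mathcal A$ and $0<\tau_1<\dots<\tau_{d-1}<T$, there is an input matrix $B_c$ with the following property. Take any grid such that every $\tau_q$ is a multiple of $h$, $\tau_2-\tau_1\ge2h$ and $\tau_{d-1}<t_f\le T$. Then, for a nonempty open set of targets, the minimum-fuel instance satisfies Assumptions 1–3, and every solution in the relative interior of its optimal set has exactly $d-1$ violations.*

*Proof.* After a change of coordinates, $A_c=\operatorname{diag}\lambda$. Take $B_c$ and $p$ from Lemma 4. The matrix $\Gamma$ is diagonal and invertible, and the terminal condition reads
$$\Gamma^{-1}x_f=\sum_{i=1}^N D(t_i)B_cu_i. \tag{8}$$

Let $g_i$ be the maximum of $p(t_i)^\top w$ over unit vectors $w\in K$, attained at $w_i$. It is negative, zero or positive according as $p(t_i)$ is inside, on the boundary of, or outside $K^\circ$. By (ii), the set $\mathcal S=\{i:g_i=0\}$ has $d-1$ elements. Also, $g_i>0$ at one of the two grid times $\tau_1\pm h$. Let $i_0$ maximize $g_i$, and put $\alpha=1/g_{i_0}$.

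Consider the controls $u_i=s_iw_i$, $\sigma_i=\max(s_i,\rho_{\min})$, where
$$\begin{cases}s_i=0,& g_i<0,\\ 0<s_i<\rho_{\min},& i\in\mathcal S,\\ s_i=\rho_{\min},& g_i>0,\ i\ne i_0,\\ \rho_{\min}<s_i<\rho_{\max},& i=i_0.\end{cases} \tag{9}$$
Let $\mathcal X$ be the set of targets they reach. By (K3) and (iii), the vectors $D(t_i)B_cw_i$ with $i\in\mathcal S$ span $\mathbf 1^\perp$. Moreover, $\mathbf 1^\top D(t_{i_0})B_cw_{i_0}=g_{i_0}\ne0$. Hence $\mathcal X$ is open.

Fix $x_f\in\mathcal X$. By (8), every feasible point satisfies
$$\sum_i\sigma_i=\alpha\mathbf 1^\top\Gamma^{-1}x_f+\sum_i\big(\sigma_i-\alpha p(t_i)^\top u_i\big).$$
Each summand on the right obeys
$$\sigma_i-\alpha p(t_i)^\top u_i\ \ge\ \sigma_i-\alpha g_i\|u_i\|\ \ge\ \rho_{\min}\big(1-\alpha\max(g_i,0)\big).$$
A control (9) that reaches $x_f$ attains equality for every $i$. So it is optimal, and every optimal solution attains equality too. This forces $u_i=0$ when $g_i<0$ and $\|u_i\|=\sigma_i$ when $g_i>0$. No violation occurs outside $\mathcal S$.

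For $i\in\mathcal S$, equality and (K3) force $u_i=s_iw_i$ with $0\le s_i\le\rho_{\min}$. On the optimal set, $s_i$ is a linear function that takes a value strictly between these bounds. It therefore cannot attain either bound at a relative interior point. Every such point has a violation at each $i\in\mathcal S$.

It remains to check the assumptions. The map $u\mapsto x_{N+1}$ is onto, so the equality constraints have full row rank. Let $\hat x$ be reached by a control with all $(u_i,\sigma_i)\in\operatorname{int}V$. Since $\mathcal X$ is open, $x_f$ is a strict convex combination of $\hat x$ and a point of $\mathcal X$. The same combination of controls is a Slater point. Assumption 2 holds because the optimal cost exceeds $N\rho_{\min}$. Finally, $A$ is diagonal with distinct entries and $e_j^\top BJB^\top e_j=\Gamma_{jj}^2Q_{jj}\ne0$, which gives (1). ∎

**Theorem 3 (Main Theorem).** *Let $2\le n_u\le n_x$, $A_c\in\mathcal A$ and $N\ge d+1$. For all but finitely many $t_f\in(0,T]$, consider all input matrices, costs and boundary data satisfying Assumptions 1–3. The largest number of violations of an optimal solution of P2 is exactly*
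$$n_un_x-\tfrac12n_u(n_u-1)-1 .$$
*If $n_u=n_x$, this holds for every $t_f\in(0,T]$.*

*Proof.* Apply Theorem 1, and Theorem 2 with $\tau=(h,3h,4h,\dots,dh)$. ∎

**Remark 1.** The examples also satisfy the stronger Assumption 5 of [6], for every normal $\nu$. Indeed, suppose $\zeta^\top A^kBM_\nu=0$ for $n$ distinct integers $k$. By (Z), $\zeta_j\,e_j^\top BM_\nu=0$ for each $j$, and (1) gives $\zeta=0$. Thus $2n_x-2$ cannot be lowered under the hypotheses of [6, Theorem 5].

**Remark 2.** Like the proof in [6], these results concern all optimal solutions. The examples have many. If the controls outside $\mathcal S$ are fixed, the amplitudes $s_i$ range over a box cut by $n-1$ independent equations, so a vertex has at most $n-1$ violations. The relative interior is nevertheless relevant in computation, since the central path of a primal-dual strictly feasible second-order cone program converges to a point of it [14].

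**Remark 3.** The matrix $B_c$ is tuned to the times $\tau_q$, so Theorem 2 describes the worst case rather than the typical one. However, $B_c$ does not depend on $N$. On every refinement of the grid, the same plant again has an open set of targets with $d-1$ violations.

## V. Examples

All computations in this section are exact. Throughout, $l_i(\sigma)=\sigma$, $z_i=0$ and $x_{\rm init}=0$. In each example $\Gamma$ is invertible, so we specify $B$ directly.

### A. Five violations with three states

Take $N=6$, $h=1$, $\xi=e_1$, $\gamma=1/\sqrt2$ and
$$A=\operatorname{diag}(1,2,3),\qquad B=\begin{bmatrix}-\sqrt{74052}&-70\sqrt7&-89\sqrt5\\0&-7\sqrt7&7\sqrt5\\0&\sqrt7&0\end{bmatrix}.$$
Then $p(t)=B^\top y(t)=(-\sqrt{74052},\ \sqrt7\,a,\ \sqrt5\,b)^\top$, where $a=3^t-7\cdot2^t-70$ and $b=7\cdot2^t-89$.

| $t$ | 0 | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|---|
| $a$ | −76 | −81 | −89 | −99 | −101 | −51 |
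| $b$ | −82 | −75 | −61 | −33 | 23 | 135 |
| $7a^2+5b^2$ | 74052 | 74052 | 74052 | 74052 | 74052 | 109332 |

So $p(t)\in\partial K^\circ$ for $t=0,\dots,4$, and $p(5)\notin K^\circ$. For $Q=BJB^\top$, the diagonal of $2Q$ is $(147,-588,-7)$. The vectors $D(t)Qy(t)$ at $t=0,1$ are proportional to $(23,-61,38)$ and $(47,-128,81)$, which span $\mathbf 1^\perp$.

The proof of Theorem 2 now applies with $B$ in place of $B_c$ and $I$ in place of $\Gamma$. It gives five violations for an open set of targets, whereas $2n_x-2=4$.

### B. Nonresonance cannot be dropped

Let $n=r=3$, $\xi=e_1$, $B=I$ and $0<h<\pi$. Let $A_c$ generate rotation about $e_1$ at unit rate. Its eigenvalues $0,\pm\mathrm i$ are resonant. The eigenvectors $e_1$ and $(0,1,\pm\mathrm i)^\top$ satisfy (1).

Omit the terminal constraint and take $m(x)=-\nu^\top x$ with $0\ne\nu\in\partial K^\circ$. Assumptions 1 and 2 hold, and P2 separates over the grid points. Every vector $(A^\top)^{N-i}\nu$ lies on $\partial K^\circ$, so it is orthogonal to a unit vector $w_i\in K$. The control $u_i=\frac12\rho_{\min}w_i$, $\sigma_i=\rho_{\min}$ is optimal and has $N$ violations.

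### C. Exceptional periods occur for real eigenvalues

We construct a nonresonant instance with $n_x=4$, $n_u=3$ and nine violations, although $3n_x-4=8$.

Take $\lambda\in\mathcal L$ from Lemma 4 with $n=r=4$, in increasing order. By (Z), for each $h>0$ the nine equations
$$y(kh)^\top Xy(kh)=0,\qquad k\in[1,9]_{\mathbb N},$$
determine a nonzero real symmetric matrix $X$ up to scale, and none of its entries vanishes. Fixing $X_{11}$ makes $X(h)$ continuous.

For a fixed $h_0<T/9$, scale so that $X(h_0)$ is the matrix $Q$ of Lemma 4. It has one positive and three negative eigenvalues, so $\det X(h_0)<0$. In Lemma 2, nine times force $E$ to contain all ten pairs. Hence $\det X(h)=(1+o(1))X_{14}^2X_{23}^2>0$ along a sequence $h\to\infty$. Let $h^*>h_0$ be the first zero of the determinant.

The inertia is constant on $[h_0,h^*)$, and for this inertia two independent null vectors are never orthogonal. By (K2) and continuity, the products $y(kh)^\top Xy(k'h)$ with $k\ne k'$ are therefore positive on this interval and nonnegative at $h^*$. They do not all vanish at $h^*$, because the nine vectors span $\mathbb R^4$.

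It follows that $X(h^*)$ has exactly one positive and at most two negative eigenvalues. So $X(h^*)=BJB^\top$ with $B\in\mathbb R^{4\times3}$, where $J$ now belongs to a cone in $\mathbb R^3$. Put $p_k=B^\top y(kh^*)$ and $a=\sum_kp_k$. Then $a^\top Ja>0$ and $a^\top Jp_k\ge0$. After choosing the sign of $B$, (K1) and (K2) give $p_k\in\partial K^\circ$ for all nine $k$.

Take $N=10$, $m(x)=-\mathbf 1^\top x$ and no terminal constraint. Assumptions 1 and 2 hold as in Section V-B, and Assumption 3 holds because $X_{jj}\ne0$. The problem again separates, and it has an optimal solution with a violation at each of the nine times.

## VI. Conclusion

This paper determined the worst-case number of violations of the dual-mode relaxation with a circular pointing cone, for $2\le n_u\le n_x$. Under Slater's condition, transversality, controllability and nonresonance, and for all but countably many sampling periods, the best bound valid for every optimal solution is $n_un_x-\binom{n_u}2-1$. For real eigenvalues and arbitrary sampling periods, the worst case lies between this number and $\binom{n_x+1}2-1$. The two agree when $n_u=n_x$. We have not determined that worst case in general for $2<n_u<n_x$.
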